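\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\mmc}{mmc}

\title{Symmetric Norm Estimation on Sliding Windows\\ by Sampling and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Wei, and Zhou (2021) showed that every symmetric norm $\ell$ on $\R^n$ can be $(1+\eps)$-approximated on a sliding window in $\mmc(\ell)^2\cdot\poly(1/\eps,\log n)$ space, where $\mmc$ is the maximum modulus of concentration. Their proof builds a heavy-hitter algorithm from several sketches, feeds it to the level-set reduction of B{\l}asiok \emph{et al.} (STOC 2017), and applies a pseudorandom generator. We give a short, self-contained proof that uses none of these components. Our algorithm samples stream updates at geometrically decreasing rates and counts the later occurrences of each sampled item. Among counters of similar value, it keeps only the newest. A count of pairs of stream positions shows that the surviving counters estimate all top-$k$ norms at once, and Ky Fan's dominance principle transfers the estimate to symmetric norms. We recover the full theorem, including its universal version, with $\cO(\mmc(\ell)^2\eps^{-4}\log^{10}n)$ bits of space.
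\end{abstract}

\section{Introduction}
A streaming algorithm reads a sequence of items once and must then estimate a statistic of their frequencies from a small memory. Many of the statistics of interest, such as the $L_p$ norms and the top-$k$ norms, are norms that depend only on the multiset of frequencies.

\begin{definition}[Symmetric norm]
A norm $\ell$ on $\R^n$ is \emph{symmetric} if permuting the coordinates of a vector or changing their signs leaves its norm unchanged.
\end{definition}

B{\l}asiok, Braverman, Chestnut, Krauthgamer, and Yang~\cite{BBCKY17} proved that, for streams with insertions and deletions, the space needed to approximate such a norm is $\mmc(\ell)^2$ up to $\poly(1/\eps,\log n)$ factors. The parameter $\mmc(\ell)$, defined in Section~\ref{sec:sym}, compares the maximum of $\ell$ with its median on Euclidean spheres.

\paragraph{Sliding window model.}
In the sliding window model~\cite{DGIM02}, only the last $W$ updates count. An algorithm cannot subtract an update when it expires, since it has usually forgotten the update by then. The standard remedy is the smooth histogram~\cite{BO07}, which runs copies of a sketch from several starting times.

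\paragraph{Problem statement.}
The input is a fixed stream $u_1,\ldots,u_m\in[n]$. A position $t\in[m]$ is \emph{active} if $t>m-W$, and $f_i$ is the number of active positions $t$ with $u_t=i$. The algorithm does not know when the stream will end, and at the end it must approximate $\ell(f)$. As in~\cite{BWZ21}, the length $m$ is at most a fixed polynomial in $n$. As in~\cite{BBCKY17}, the norm is given by an oracle that evaluates $\ell$ on a vector by asking for its coordinates, so the vector need not be written down.

\subsection{Our Results}
We give a new proof of the main theorem of Braverman, Wei, and Zhou~\cite{BWZ21}.

\begin{theorem}\label{thm:main}
For every symmetric norm $\ell$ on $\R^n$ and every $\eps\in(0,1)$, some sliding window algorithm returns a $(1+\eps)$-approximation to $\ell(f)$ with probability at least $\frac23$, using $\cO(\mmc(\ell)^2\eps^{-4}\log^{10}n)$ bits of space.
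\end{theorem}

The explicit bound reported in~\cite{BWZ21} is $\cO(\mmc(\ell)^2\eps^{-16}\log^{20}n)$. We also recover their universal sketch, with a single success event for all the norms in the class.

\begin{theorem}\label{thm:universal}
For every $S\ge1$ and $\eps\in(0,1)$, some sliding window algorithm uses $\cO(S\eps^{-4}\log^{10}n)$ bits of space and, with probability at least $\frac23$, gives a $(1+\eps)$-approximation to $\ell(f)$ simultaneously for all symmetric norms $\ell$ with $\mmc(\ell)^2\le S$.
\end{theorem}

Both results follow from a statement in which $\ell$ does not appear. Let $T_k(x)$ be the \emph{top-$k$ norm} of $x$, the sum of its $k$ largest absolute values, and let $x_{-k}$ be $x$ with these $k$ coordinates set to zero. Call $x$ \emph{sorted} if $x_1\ge\cdots\ge x_n\ge0$.

\begin{theorem}\label{thm:topk}
Let $\nu,\delta\in(0,1)$. Algorithm~\ref{alg:main} uses $\cO(\nu^{-2}\delta^{-2}\log^6n)$ bits of space and gives access to the coordinates of a sorted vector $g\in\R^n$ such that, with probability at least $\frac23$,
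\[
|T_k(g)-T_k(f)|\le(\nu+\delta)\,T_k(f)+\delta\sqrt{k}\,\norm{f_{-k}}_2\qquad\text{for all }k\in[n].
\]
\end{theorem}

We prove Theorem~\ref{thm:topk} in Section~\ref{sec:topk} and deduce the other two theorems in Section~\ref{sec:sym}. Beyond elementary facts, the proofs import only the Chernoff bound and the standard estimate for a spherical cap.

\paragraph{Comparison with the earlier proof.}
The proof in~\cite{BWZ21} has three layers.
\begin{enumerate}
\item It combines a smooth histogram of $L_2$ sketches~\cite{AMS99,BO07}, CountSketch~\cite{CCF04}, and approximate window counters into a heavy-hitter algorithm. Here a single deletion rule on exact counters handles the window, and no heavy hitters are identified.
\item It invokes the reduction of~\cite{BBCKY17}. That reduction splits the vector into level sets, shows that the levels contributing to $\ell$ are detectable, and estimates their sizes by the method of Indyk and Woodruff~\cite{IW05}, with randomized level boundaries. Here Lemmas~\ref{lem:flat} and~\ref{lem:transfer} pass directly from top-$k$ norms to $\ell$.
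\item It uses Nisan's generator~\cite{Nis92} to store the random subsets of the universe that the reduction needs. Here each coin is used once and discarded, so there is no randomness to store.
\end{enumerate}
Our argument relies on the stream having only insertions, which is the model of~\cite{BWZ21}. It does not reprove the theorem of~\cite{BBCKY17} for streams with deletions. The results of~\cite{BWZ21} on Orlicz regression are independent of Theorem~\ref{thm:main}, and we do not treat them.

\paragraph{Related work.}
Krauthgamer and Reitblat~\cite{KR19} obtain a $(2+\eps)$-approximation on sliding windows by using~\cite{BBCKY17} as a black box. Feng, Swartworth, and Woodruff~\cite{FSW25} give tight bounds for heavy hitters on sliding windows, which concerns only the first layer above. Later algorithms for private symmetric norm estimation~\cite{BMWZ23} and for top-$k$ moments~\cite{LNW26} still use level sets and heavy hitters. The latter work, by Lin, Nguyen, and Woodruff, already identifies the size of $\norm{f_{-k}}_2/\sqrt k$ relative to the $k$-th largest frequency as the quantity that governs top-$k$ estimation.

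The closest algorithm we know is that of Jayaram, Woodruff, and Zhou~\cite{JWZ24}, who find $L_2$ heavy hitters by sampling updates and holding counters; see also the earlier pick-and-drop sampling~\cite{BO13}. They group counters by age and discard the small ones, and they estimate moments through level sets. We group counters by value and discard the old ones. As a result, an expired counter can never displace an active one.

Several other ingredients are borrowed. Counting the occurrences of an item from a sampled position onward is due to Alon, Matias, and Szegedy~\cite{AMS99}. Keeping the latest samples at each geometric rate is the idea of the waves of Gibbons and Tirthapura~\cite{GT02}, and keeping boundedly many records per power of two goes back to~\cite{DGIM02}. Formula~\eqref{eq:min} for the top-$k$ norm is classical; see~\cite{OT03}. Top-$k$ norms have been used to handle general symmetric norms in near neighbor search~\cite{ANNRW17} and in optimization~\cite{CS19}. Lemma~\ref{lem:flat} is a version of Lemmas~3.12 and~3.14 of~\cite{BBCKY17}, and we prove it in full. To our knowledge, the analysis of the deletion rule (Lemma~\ref{lem:survive}) and the resulting route to Theorem~\ref{thm:main} are new.

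\subsection{Preliminaries}
We write $[n]=\{1,\ldots,n\}$ and $a_+=\max(a,0)$. A $(1+\eps)$-approximation to $a\ge0$ is a number within $\eps a$ of $a$; the other usual conventions follow by rescaling. We assume $n\ge2$. Since $m\le\poly(n)$, we can fix in advance an integer $J=\cO(\log n)$ with
\[2^{J-1}\ge\max(n,m).\]

\begin{fact}[Chernoff bound]\label{fact:chernoff}
If $Y$ is binomial with mean $\mu$ and $a>0$, then $\Pr[|Y-\mu|\ge a]\le2e^{-a^2/(2\mu+a)}$. In particular, $\Pr[|Y-\mu|\ge\nu\mu+\lambda]\le2e^{-\nu\lambda/3}$ for $\nu\in(0,1)$ and $\lambda>0$.
\end{fact}
The second form follows by taking $a=\nu\mu+\lambda$, for which $2\mu+a\le3a/\nu$.

\begin{fact}[Spherical caps; {\cite[Lemma 2.2]{Bal97}}]\label{fact:cap}
If $X$ is uniform on the Euclidean unit sphere of $\R^h$ and $c>0$, then $\Pr[|X_1|>c]\le2e^{-hc^2/2}$.
\end{fact}

We also use Ky Fan's dominance principle, whose usual proof we include.

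\begin{lemma}[Dominance; \cite{Fan51}]\label{lem:fan}
If $T_k(x)\le T_k(y)$ for all $k\in[n]$, then $\ell(x)\le\ell(y)$ for every symmetric norm $\ell$. In particular, $\ell$ is monotone: $\ell(x)\le\ell(y)$ whenever $0\le x\le y$ coordinatewise.
\end{lemma}
\begin{proof}
We may assume that $x$ and $y$ are sorted. By convexity there is $z$ with $\langle z,x\rangle=\ell(x)$ and $\langle z,w\rangle\le\ell(w)$ for all $w$. Replace $z$ by the sorted vector of its absolute values. This preserves the second property, by symmetry, and does not decrease $\langle z,x\rangle$. With $z_{n+1}=0$, summation by parts gives
\[
\ell(x)\le\langle z,x\rangle=\sum_{k=1}^n(z_k-z_{k+1})T_k(x)\le\sum_{k=1}^n(z_k-z_{k+1})T_k(y)=\langle z,y\rangle\le\ell(y).\qedhere
\]
\end{proof}

\section{Approximate Top-$k$ Norms in the Sliding Window Model}\label{sec:topk}
In this section we prove Theorem~\ref{thm:topk}. The algorithm only tests items for equality, so for the analysis we rename the items to make $f$ sorted.

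For positions $t\le s$, let $c(t,s)$ be the number of occurrences of $u_t$ among $u_t,\ldots,u_s$. The \emph{rank} of position $t$ is $\rho(t)=c(t,m)$. The active occurrences of item $i$ have ranks $f_i,f_i-1,\ldots,1$. Hence, for $k\in[n]$ and $r\in\{0,\ldots,m\}$, the set
\[
A(k,r)=\{\text{active }t:\ u_t\le k,\ \rho(t)>r\}\qquad\text{has size}\qquad|A(k,r)|=\sum_{i\le k}(f_i-r)_+.
\]
It follows that
\begin{equation}\label{eq:sizes}
kr+|A(k,r)|\ge T_k(f)\quad\text{for every }r,\qquad\text{and}\qquad kf_k+|A(n,f_k)|=T_k(f).
\end{equation}
Since $A(k,r)\subseteq A(n,r)$, we obtain
\begin{equation}\label{eq:min}
T_k(f)=\min_{0\le r\le m}\bigl(kr+|A(n,r)|\bigr).
\end{equation}

Thus it is enough to estimate how many active positions have rank above $r$. We sample positions at rate $q$ and start a counter at each sampled position, whose final value is the rank. We cannot afford to keep all the counters, but deleting some can only lower the estimate. So we try all rates, subtract a margin $\lambda_q$ for the sampling error, and take the largest result.

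The rates and parameters are
\[
Q=\{1,\tfrac12,\ldots,2^{-(J-1)}\},\qquad\lambda=\lceil12J/\nu\rceil,\qquad D=4\lambda/\delta,\qquad B=\lceil6JD^2\rceil.
\]
We set $\lambda_q=\lambda$ for $q<1$, and $\lambda_1=0$ because there is no sampling error at rate $1$.

\begin{algorithm}[!htb]
\caption{All top-$k$ norms on a sliding window}\label{alg:main}
\begin{algorithmic}[1]
\Require A stream $u_1,\ldots,u_m\in[n]$, a window size $W$, and $\nu,\delta\in(0,1)$.
\Ensure Access to the coordinates of a vector $g\in\R^n$.
\State Start with an empty list of counters $\cC_q$ for each $q\in Q$.
\For{each update $u_t$ and each $q\in Q$}
\State With probability $q$, independently, add to $\cC_q$ a counter with time $t$, item $u_t$, and value $0$.
\State Add $1$ to the value of every counter in $\cC_q$ whose item is $u_t$.
\State For each $j$, among the counters in $\cC_q$ with value in $[2^j,2^{j+1})$, keep only the $B$ newest.\label{line:delete}
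\EndFor
\Statex \emph{At the end of the stream, compute the following on demand, for $0\le r\le m$ and $0\le k\le n$.}
\State $Z_q(r)\gets$ the number of counters in $\cC_q$ with an active time and with value greater than $r$.
\State $\widehat G(r)\gets\max_{q\in Q}\,(Z_q(r)-\lambda_q)/q$.\Comment{Estimate of $|A(n,r)|$}
\State $\widehat T_k\gets\min_{r\in\{0,\ldots,m\}}\,(kr+\widehat G(r))$.\Comment{Estimate of $T_k(f)$}
\State \Return $g_k=\widehat T_k-\widehat T_{k-1}$ when coordinate $k\in[n]$ is requested.
\end{algorithmic}
\end{algorithm}

We first show that, at a low enough rate, the active counters of the $k$ most frequent items are all likely to survive. The relevant rate is set by
\[
U_k=\Bigl(T_k(f)^2+k\sum_{i>k}f_i^2\Bigr)^{1/2}\le T_k(f)+\sqrt k\,\norm{f_{-k}}_2.
\]
Since $kf_i\le T_k(f)$ for $i>k$, we have $U_k^2\le T_k(f)\norm{f}_1$, and so $U_k\le m$.

\begin{lemma}[Counters of frequent items survive]\label{lem:survive}
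For $q\in Q$ and $k\in[n]$, the probability that some counter with time in $A(k,0)$ is ever deleted from $\cC_q$ is at most $q^2U_k^2/B$.
\end{lemma}
\begin{proof}
Call a pair of positions $t<s$ a \emph{conflict} if $t\in A(k,0)$ and $c(t,s)<2\rho(s)$. The set of conflicts does not depend on the coins. In a conflict, $s$ is active because $t$ is.

We claim that there are at most $U_k^2$ conflicts. Those with $u_s\le k$ have both positions in $A(k,0)$, so there are at most $T_k(f)^2$ of them. Now fix an active $s$ with $u_s=i>k$. The occurrences $t<s$ of any one item have distinct positive integer values of $c(t,s)$, so each of the items $1,\ldots,k$ gives at most $2\rho(s)-1$ conflicts $(t,s)$. Summing over the active occurrences $s$ of $i$ gives at most $k\sum_{a=1}^{f_i}(2a-1)=kf_i^2$ conflicts. Summing over $i>k$ proves the claim.

Suppose that Line~\ref{line:delete} deletes the counter with time $t\in A(k,0)$ while processing $u_\tau$. Its value is then $c(t,\tau)$, and $\cC_q$ holds $B$ newer counters with values in the same interval $[2^j,2^{j+1})$. The time $s\in(t,\tau]$ of each of them satisfies
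\[
c(t,s)\le c(t,\tau)<2c(s,\tau)\le2\rho(s).
\]
Hence at least $B$ conflicts have both positions sampled at rate $q$. The expected number of such conflicts is at most $q^2U_k^2$, and Markov's inequality completes the proof.
\end{proof}

It remains to account for the sampling error and the space.

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
\emph{Space.} Counter values lie in $[1,2^J)$, so each of the $J$ lists holds at most $JB$ counters between updates, and at most one more during an update. A counter takes $\cO(J)$ bits. The total is $\cO(J^3B)=\cO(\nu^{-2}\delta^{-2}\log^6n)$ bits. The clock, the current coin, and the loops that compute a requested $g_k$ take another $\cO(\log(n/\nu))$ bits.

\smallskip\noindent
\emph{The output is sorted.} The term $q=1$ shows that $\widehat G(r)\ge0$, and $\widehat G(m)=0$ because no value exceeds $m$. Hence $\widehat T_0=0$. As a minimum of nondecreasing affine functions of $k$, the sequence $\widehat T_k$ is nondecreasing and concave. Therefore $g$ is sorted and $T_k(g)=\widehat T_k$.

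\smallskip\noindent
\emph{The good event.} Let $Y_q(k,r)$ be the number of positions of $A(k,r)$ sampled at rate $q$, whether or not their counters survive. It is binomial with mean $q|A(k,r)|$. We claim that with probability at least $\frac23$, the following hold for all $q\in Q$, $k\in[n]$, and $r\in\{0,\ldots,m\}$:
\begin{enumerate}
\item[(a)] $\bigl|Y_q(k,r)-q|A(k,r)|\bigr|\le\nu q|A(k,r)|+\lambda_q$;
\item[(b)] if $qU_k\le D$, then no counter with time in $A(k,0)$ is deleted from $\cC_q$.
\end{enumerate}
Statement (a) always holds for $q=1$. By Fact~\ref{fact:chernoff} and a union bound over at most $Jn(m+1)\le8^J$ triples, it fails somewhere with probability at most $2\cdot8^Je^{-4J}<\frac16$, as $J\ge2$. The sets $A(k,0)$ increase with $k$, so for each $q$ it suffices to check (b) for the largest $k$ with $qU_k\le D$, if there is one. By Lemma~\ref{lem:survive}, (b) therefore fails with probability at most $JD^2/B\le\frac16$. From now on, assume (a) and (b), and fix $k\in[n]$.

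\smallskip\noindent
\emph{Upper bound.} The final value of a surviving counter is the rank of its position, so $Z_q(r)\le Y_q(n,r)$ for all $q$ and $r$. By (a), $\widehat G(r)\le(1+\nu)|A(n,r)|$. Taking $r=f_k$ and using~\eqref{eq:sizes},
\[
\widehat T_k\le kf_k+(1+\nu)|A(n,f_k)|\le(1+\nu)T_k(f).
\]

\noindent
\emph{Lower bound.} Let $q$ be the largest rate with $qU_k\le D$. It exists because $U_k\le m\le2^{J-1}$ and $D\ge1$. Either $q=1$ and $\lambda_q=0$, or $2qU_k>D=4\lambda/\delta$. In both cases $2\lambda_q/q\le\delta U_k$. By (b), $Z_q(r)\ge Y_q(k,r)$ for every $r$. So (a) and~\eqref{eq:sizes} give
\[
kr+\widehat G(r)\ge kr+(1-\nu)|A(k,r)|-2\lambda_q/q\ge(1-\nu)T_k(f)-\delta U_k.
\]
Minimizing over $r$ yields $\widehat T_k\ge(1-\nu)T_k(f)-\delta U_k\ge(1-\nu-\delta)T_k(f)-\delta\sqrt k\,\norm{f_{-k}}_2$.
\end{proof}

\section{Symmetric Norms}\label{sec:sym}
In this section we show that the error allowed by Theorem~\ref{thm:topk} is small in every norm whose maximum modulus of concentration is small. We begin with the definition from~\cite{BBCKY17}.

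\begin{definition}[Maximum modulus of concentration]
For $h\in[n]$, identify $\R^h$ with the span of the first $h$ coordinates of $\R^n$. Let $\mathfrak b_h$ be the maximum of $\ell$ on the Euclidean unit sphere of $\R^h$, and let $\mathrm M_h$ be the median of $\ell(X)$ for $X$ uniform on that sphere. Then $\mmc(\ell)=\max_{h\in[n]}\mathfrak b_h/\mathrm M_h$.
\end{definition}

Let $\mathbf 1_k\in\R^n$ consist of $k$ ones followed by zeros, and put
\[
\phi(k)=\ell(\mathbf 1_k),\qquad K=\mmc(\ell)\sqrt{2\ln(5n)}.
\]
We need just one consequence of the definition: up to the factor $K$, the function $\phi$ grows at least as fast as a square root.

\begin{lemma}[Growth on flat vectors]\label{lem:flat}
If $1\le k\le h\le n$, then $\phi(k)/\sqrt k\le K\phi(h)/\sqrt h$.
\end{lemma}
\begin{proof}
Let $X$ be uniform on the unit sphere of $\R^h$ and let $c=\sqrt{2\ln(5n)/h}$. By Fact~\ref{fact:cap} and a union bound, $\Pr[\norm{X}_\infty>c]\le\frac{2h}{5n}<\frac12$. Monotonicity gives $\ell(X)\le\norm{X}_\infty\phi(h)$, so $\mathrm M_h\le c\,\phi(h)$. Since $\mathbf 1_k/\sqrt k$ is a unit vector of $\R^h$,
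\[
\phi(k)/\sqrt k\le\mathfrak b_h\le\mmc(\ell)\,\mathrm M_h\le K\phi(h)/\sqrt h.\qedhere
\]
\end{proof}

Next we bound all the top-$k$ errors by the top-$k$ norms of a single vector $e$ for which $\ell(e)$ is small.

\begin{lemma}[Symmetric norm approximation through top-$k$ norms]\label{lem:transfer}
Let $\alpha,\delta\ge0$, and let $f,g\in\R^n$ be sorted vectors with $|T_k(g)-T_k(f)|\le\alpha T_k(f)+\delta\sqrt k\,\norm{f_{-k}}_2$ for all $k\in[n]$. Then
\[
|\ell(g)-\ell(f)|\le(\alpha+\delta KJ^{3/2})\,\ell(f).
\]
\end{lemma}
\begin{proof}
Let $v=(1/\phi(1),\ldots,1/\phi(n))$, which is sorted because $\phi$ is nondecreasing. Split $v$ into at most $J$ blocks, with indices in the intervals $[2^j,2^{j+1})$. Block $j$ has at most $2^j$ entries, each at most $1/\phi(2^j)$, so its norm is at most $1$. Hence $\ell(v)\le J$.

Since $f\ge f_h\mathbf 1_h$ coordinatewise, Lemma~\ref{lem:flat} gives, for $h>k$,
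\[
f_h\le\frac{\ell(f)}{\phi(h)}\le K\sqrt{\frac kh}\cdot\frac{\ell(f)}{\phi(k)}.
\]
We square and sum over $h$, using $\sum_{h=k+1}^n1/h\le\ln n\le J$, to get
\[
\sqrt k\,\norm{f_{-k}}_2\le K\sqrt J\,\ell(f)\cdot\frac{k}{\phi(k)}\le K\sqrt J\,\ell(f)\cdot T_k(v).
\]
Put $e=\alpha f+\delta K\sqrt J\,\ell(f)\,v$. Each $T_k$ is additive on sorted vectors, so the hypothesis implies $T_k(g)\le T_k(f+e)$ and $T_k(f)\le T_k(g+e)$ for all $k$. By Lemma~\ref{lem:fan} and the triangle inequality,
\[
|\ell(g)-\ell(f)|\le\ell(e)\le(\alpha+\delta KJ^{3/2})\,\ell(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:universal}]
Run Algorithm~\ref{alg:main} with
\[
\nu=\frac\eps3,\qquad\delta=\frac{\eps}{3J^{3/2}\sqrt{2S\ln(5n)}}\le\frac\eps3,
\]
and answer a query $\ell$ with $\ell(g)$. By Theorem~\ref{thm:topk}, the space is $\cO(\nu^{-2}\delta^{-2}\log^6n)=\cO(S\eps^{-4}\log^{10}n)$ bits. The conclusion of that theorem holds with probability at least $\frac23$, and it does not involve $\ell$. When it holds, apply Lemma~\ref{lem:transfer} to $g$ and the sorted rearrangement of $f$, with $\alpha=\nu+\delta\le2\eps/3$. Every symmetric norm with $\mmc(\ell)^2\le S$ has $\delta KJ^{3/2}\le\eps/3$, and therefore $|\ell(g)-\ell(f)|\le\eps\,\ell(f)$. This proves Theorem~\ref{thm:universal}. Theorem~\ref{thm:main} is the case $S=\mmc(\ell)^2$.
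\end{proof}

The space bound holds for every outcome of the coins. The updates use neither $\ell$ nor $W$, so both may be supplied after the stream ends.

\subsection{Applications}
The applications in~\cite{BWZ21} follow from the estimates of $\mmc$ in~\cite{BBCKY17}. There it is shown that $\mmc(L_p)=\cO(n^{1/2-1/p})$ for $p>2$, and that $\mmc(\ell)=\cO(\log n)$ for every $Q'$-norm $\ell$. A $Q'$-norm is the dual of a norm of the form $x\mapsto\Phi(x_1^2,\ldots,x_n^2)^{1/2}$ with $\Phi$ a symmetric norm. Examples are the $L_p$ norms with $1\le p\le2$, the $k$-support norms, and the box norms.

\begin{corollary}
On a sliding window, a $(1+\eps)$-approximation can be computed with probability at least $\frac23$ in $\cO(\eps^{-4}\log^{12}n)$ bits for any $Q'$-norm, in $\cO(n^{1-2/p}\eps^{-4}\log^{10}n)$ bits for the $L_p$ norm with $p>2$, and in $\cO(\frac nk\,\eps^{-4}\log^6n)$ bits for the top-$k$ norm.
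\end{corollary}
\begin{proof}
The first two bounds are instances of Theorem~\ref{thm:main}. For the third, every coordinate of $f_{-k}$ is at most $T_k(f)/k$, so $\sqrt k\,\norm{f_{-k}}_2\le\sqrt{n/k}\,T_k(f)$. Apply Theorem~\ref{thm:topk} with $\nu=\eps/3$ and $\delta=\nu\sqrt{k/n}$.
\end{proof}

\end{document}
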